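# TIGHT DIMENSION-FREE BOUNDS ON HESSIAN EVALUATIONS FOR SECOND-ORDER Z-EIGENVECTORS OF SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The feasible trust-region method of Hao, Cui and Dai uses true Hessians to approach Z-eigenvectors that satisfy the second-order necessary condition. We determine how many Hessian evaluations a deterministic method needs to meet this guarantee within a tolerance $\delta$, for tensors of fixed order $m\ge3$, spectral norm at most one and unrestricted dimension. The answer is $\Theta(\delta^{-2})$. The feasible trust-region method attains it once two extra trial points are allowed. The lower bound holds in dimension $O(\delta^{-2})$ for $m\ge4$ and $O(\delta^{-4})$ for $m=3$. It persists when only the curvature condition is required, in exponential dimension if $m$ is odd. For $m\ge4$ it also holds for randomized methods with parallel evaluations, in doubly exponential dimension. The randomized case $m=3$ is left open.

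**Key words:** *symmetric tensor, Z-eigenvalue, feasible trust-region, second-order necessary condition, lower complexity bound*

**Mathematics Subject Classification:** *15A18, 15A69, 90C26, 90C60*

## 1 Introduction

The Z-eigenvalues of Qi [17] and Lim [12] govern the best rank-one approximation of a symmetric tensor and, in even order, its positive definiteness. Let $\mathcal A$ be a real symmetric tensor of order $m\ge3$ and dimension $n\ge2$. Contracting it with $x\in\mathbb R^n$ gives the form $\mathcal Ax^m$, the vector $\mathcal Ax^{m-1}$ and the matrix $\mathcal Ax^{m-2}$. We identify tensors with their forms and write $\|\mathcal A\|=\max_{\|x\|=1}|\mathcal Ax^m|$. The Z-eigenvectors are the KKT points of

$$\max\ f(x)=\frac1m\mathcal Ax^m\qquad\text{s.t.}\quad \|x\|=1. \tag{1.1}$$

For a unit vector $x$, put

$$g(x)=\mathcal Ax^{m-1}-(\mathcal Ax^m)x,\qquad W(x)=(m-1)\mathcal Ax^{m-2}-(\mathcal Ax^m)I,$$

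and let $\kappa(x)$ be the maximum of $v^TW(x)v$ over unit vectors $v\perp x$. We call $x$ a *$\delta$-solution* if

$$\|g(x)\|\le\delta\qquad\text{and}\qquad\kappa(x)\le\delta. \tag{1.2}$$

Since (1.1) is NP-hard [8], it is usually treated by local methods. Kolda and Mayo [11] developed the shifted power method, Hao, Cui and Dai [7] a subspace projection method, and Jaffe, Weiss and Nadler [9] Newton correction methods. Our starting point is the feasible trust-region method (FTR) of Hao, Cui and Dai [6]. They proved that its cluster points satisfy (1.2) with $\delta=0$, and that it converges quadratically near nondegenerate maximizers. They gave no global rate, but every run they reported ended in fewer than ten iterations. This raises the question of how fast any method based on true Hessians can deliver their second-order guarantee.

An *evaluation* at $x\in\mathbb R^n$ returns the matrix $\mathcal Ax^{m-2}$ exactly, and hence also $\mathcal Ax^{m-1}$ and $\mathcal Ax^m$. A *method* chooses evaluation points, and finally a unit output vector, as arbitrary measurable functions of the earlier answers. A randomized method may also use a random seed. All other computation is free.

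The corresponding question has been studied for general functions with Lipschitz Hessian. Cubic regularization [16] and Riemannian trust regions [2] need $O(\delta^{-3})$ iterations. Cartis, Gould and Toint [4] showed that this order is sharp for the Euclidean versions of these methods. Building on [3], Arjevani *et al.* [1] proved an $\Omega(\delta^{-3})$ bound for zero-respecting algorithms, in a framework that also covers higher-order smoothness. Chen *et al.* [5] obtained such a bound for arbitrary randomized algorithms.

These lower bounds do not apply to (1.1). The constructions of [1, 3] hide coordinates behind functions that vanish on an interval, which a nonzero polynomial cannot do. They also let the iterates travel far from the origin. Query lower bounds with polynomial instances are known for other tasks, including matrix eigenvector approximation [18], recovery of a planted spike in a tensor [10] and convex minimization [21]. We know of none for (1.2) with full Hessians.

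We prove that, for fixed $m\ge3$, $\|\mathcal A\|\le1$ and unrestricted $n$, the deterministic complexity of (1.2) is $\Theta(\delta^{-2})$. The lower bound has two further features. First, it holds for the curvature condition alone, so the output need not be an approximate eigenvector or improve on any starting value. Second, for $m\ge4$ the bound for (1.2) survives randomization and parallel evaluations, and therefore covers multistart strategies. The dimensions needed for these statements range from polynomial to doubly exponential in $1/\delta$ and are listed in Table 1. All the examples rest on one inequality, Lemma 4.1.

Several tools are borrowed. Resisting oracles go back to [14]. Our quartic is a weighted form of the Motzkin–Straus polynomial [13], and writing a sum of squares as a cubic with auxiliary variables follows Nesterov [15]. The analysis of adaptive Gaussian measurements follows the principle of [18]; Gaussian tensor perturbations are also used against Hessian queries in [21]. For the upper bound, Yu, Xu and Gu [20] observed that, under third-order smoothness, using both signs of a curvature step gives a gain of order $\delta^2$.

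Section 2 describes a small modification of FTR, and Section 3 bounds its cost. Section 4 contains the lower bounds. Section 5 lists what remains open.

## 2 The Feasible Trust-Region Method with Two Extra Trial Points

Let $r(x)=x/\|x\|$. At a unit vector $x_k$, FTR computes a global solution $d_k$ of

$$\mathrm{pred}_k=\max\Big\{g(x_k)^Td+\tfrac12d^TW(x_k)d\ :\ x_k^Td=0,\ \|d\|\le\Delta_k\Big\} \tag{2.1}$$

and tests the point $r(x_k+d_k)$. When that point is poor, we also test $r(x_k+d_k/2)$ and $r(x_k-d_k)$. All three are measured against the same predicted increase:

$$\rho_k(t)=\frac{f(r(x_k+td_k))-f(x_k)}{\mathrm{pred}_k}.$$

The numerical constants below are those used in [6].

**Algorithm 1**

- **Step 0.** Choose a unit vector $x_0$. Put $\Delta_0=2$ and $k=0$.
- **Step 1.** Return $x_k$ if it is a $\delta$-solution. Otherwise solve (2.1).
- **Step 2.** If $\rho_k(1)>1/4$, put $t_k=1$. Otherwise let $t_k$ maximize $\rho_k(t)$ over $t\in\{1,\frac12,-1\}$. Put $\rho_k=\rho_k(t_k)$.
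- **Step 3.** Let $\Delta_{k+1}$ be $\Delta_k/4$ if $\rho_k\le1/4$, $\min(2,2\Delta_k)$ if $\rho_k>3/4$, and $\Delta_k$ otherwise.
- **Step 4.** Put $x_{k+1}=r(x_k+t_kd_k)$ if $\rho_k\ge0.1$, and $x_{k+1}=x_k$ otherwise. Increase $k$ and return to Step 1.

Each iteration uses at most three evaluations. An iteration with $\rho_k(1)>1/4$ takes the ordinary FTR step.

## 3 Complexity Analysis

For a smooth function $F$ and a unit vector $x$, put $\mu=x^T\nabla F(x)$ and

$$D_1F(x)=\|\nabla F(x)-\mu x\|,\qquad D_2F(x)=\max_{v\perp x,\ \|v\|=1}v^T\nabla^2F(x)v-\mu. \tag{3.1}$$

A curve $x(\theta)$ on the sphere satisfies $x^Tx''=-\|x'\|^2$. Hence

$$\frac{d^2}{d\theta^2}F(x(\theta))=x'^T(\nabla^2F-\mu I)x'+(\nabla F-\mu x)^Tx''. \tag{3.2}$$

In particular, for $j=1,2$, $D_jF(x)$ is the maximum of $\varphi^{(j)}(0)$ over unit vectors $v\perp x$, where

$$\varphi(\theta)=F(x\cos\theta+v\sin\theta). \tag{3.3}$$

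So $D_jF$ depends only on the restriction of $F$ to the sphere. For $F(x)=\mathcal Ax^m$ we have $\varphi'(0)=mg^Tv$ and $\varphi''(0)=mv^TWv$. Thus $D_1F=m\|g\|$ and $D_2F=m\kappa$.

Bernstein's inequality states that $\|\varphi'\|_\infty\le m\|\varphi\|_\infty$ for a trigonometric polynomial of degree at most $m$. For forms $F,\tilde F$ of degree $m$, it gives

$$|\varphi^{(j)}|\le m^j\|F\|\quad(j\ge1),\qquad |D_jF-D_j\tilde F|\le m^j\|F-\tilde F\|\quad(j=1,2). \tag{3.4}$$

In the rest of this section, $\|\mathcal A\|\le1$ and $0<\delta\le1$.

**Lemma 3.1.** *There is a constant $K\ge m$, depending only on $m$, such that*

$$\max_{t\in\{1/2,-1\}}f(r(x_k+td_k))-f(x_k)\ge\frac13\mathrm{pred}_k-\frac K{144}\Delta_k^4 .$$

*Proof.* For a unit vector $v\perp x_k$ we have $f(r(x_k+sv))=\varphi(\arctan s)/m$. By (3.4), the fourth derivative of this function is bounded by a constant $K$ depending only on $m$. We may take $K\ge m$. Therefore

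$$\chi(t):=f(r(x_k+td_k))-f(x_k)=c_1t+c_2t^2+c_3t^3+R(t),$$

where $c_1+c_2=\mathrm{pred}_k$ and $|R(t)|\le K\Delta_k^4t^4/24$. The cubic term cancels in

$$8\chi(\tfrac12)+\chi(-1)=3\,\mathrm{pred}_k+8R(\tfrac12)+R(-1)\ge3\,\mathrm{pred}_k-\tfrac K{16}\Delta_k^4 .$$

Dividing by 9 proves the lemma. □

**Lemma 3.2.** *Let $\Delta_*=\sqrt{\delta/K}$ and $s=\min(\Delta_k,\Delta_*)$. If $x_k$ is not a $\delta$-solution, then $\mathrm{pred}_k\ge\delta s^2/2$.*

*Proof.* If $\kappa>\delta$, take $d=\pm sv$ in (2.1), where $v$ attains $\kappa$ and the sign makes $g^Td\ge0$. If $\|g\|>\delta$, take $d=s^2g/\|g\|$, which is feasible because $s\le1$. By (3.4), $|d^TWd|\le m\|d\|^2$. The model therefore increases by at least $\delta s^2-ms^4/2\ge\delta s^2/2$. □

**Theorem 3.3.** *Let $\|\mathcal A\|\le1$ and $0<\delta\le1$. From any starting point, Algorithm 1 returns a $\delta$-solution after $O(\delta^{-2})$ evaluations. The implied constant depends only on $m$.*

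*Proof.* Suppose that $\Delta_k\le\Delta_*$ at an iteration before termination. Lemma 3.2 gives $K\Delta_k^4\le\delta\Delta_k^2\le2\,\mathrm{pred}_k$. By Lemma 3.1, one of the extra points has ratio at least $\frac13-\frac1{72}>\frac14$. So $\rho_k>1/4$, and the radius is not reduced. It follows that $\Delta_k\ge\Delta_*/4$ throughout, and hence $\mathrm{pred}_k\ge\delta^2/(32K)$ before termination.

Consider an initial part of the run with $N_+$ iterations having $\rho_k>1/4$ and $N_-$ others. Each of the former increases $f$ by at least $\delta^2/(128K)$. Since $f(x_k)$ is nondecreasing and $|f|\le1/m$ on the sphere, $N_+\le256K/(m\delta^2)$. Step 3 gives $\Delta_*/4\le2\cdot2^{N_+}4^{-N_-}$, so $N_-\le N_+/2+\log_4(8/\Delta_*)$. □

## 4 Worst-Case Examples and Lower Bounds

Throughout this section, $L\ge2$ is an integer and

$$T=L^2,\qquad a_i=1+\frac{2(i-1)}T\in[1,3]\quad(1\le i\le T+1).$$

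We assume that a method respects its budget and outputs a unit vector whatever answers it receives. This can always be arranged by truncating it. Unused evaluations are filled with arbitrary points.

### 4.1 A quartic form with a hidden ascent direction

**Lemma 4.1.** *If $u_1,\dots,u_{T+1}\ge0$ have sum one, then*

$$\sum_ia_iu_i-2\sum_{i<j}a_iu_iu_j\ge\frac1L .$$

*Proof.* Put $p=\sum_iu_i^2$. Multiplying the first sum by $\sum_ju_j=1$ shows that the left side equals

$$\sum_ia_iu_i^2+\sum_{i<j}(a_j-a_i)u_iu_j\ \ge\ p+\frac1{L^2}\sum_{i,j}|i-j|u_iu_j .$$

Extend $u$ by zero to all integers. For every integer $l$ we have $|l|\ge L-(L-|l|)_+$, and $\sum_iu_iu_{i+l}\le p$ by the Cauchy–Schwarz inequality. Since $\sum_l(L-|l|)_+=L^2$,

$$\sum_{i,j}|i-j|u_iu_j\ge L-L^2p .$$

The two terms in $p$ cancel, leaving $1/L$. □

**Example 4.2.** Let $\mathbb R^n=H_1\supseteq H_2\supseteq\dots\supseteq H_{T+1}$ be subspaces, with orthogonal projectors $P_k$. Put

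$$u_k(x)=\|P_kx\|^2-\|P_{k+1}x\|^2\quad(k\le T),\qquad u_{T+1}(x)=\|P_{T+1}x\|^2 .$$

Define

$$h_k(x)=a_ku_k(x)\|P_{k+1}x\|^2,\qquad h=\sum_{k=1}^Th_k=\sum_{i<j}a_iu_iu_j,\qquad \ell=\sum_{i=1}^{T+1}a_iu_i .$$

The term $h_k$ is a quartic form in $P_kx$, determined by $H_k$ and $H_{k+1}$. We have $0\le h(x)\le\frac32\|x\|^4$, and Lemma 4.1 gives

$$\|x\|^2\ell(x)-2h(x)\ge\|x\|^4/L. \tag{4.1}$$

**Lemma 4.3.** *Let $\|x\|=1$, and suppose that $H_{T+1}$ contains a unit vector $v\perp x$. Then $D_2h(x)\ge2/L-6u_{T+1}(x)$.*

*Proof.* Put $\tau=\sin^2\theta$. Along the circle in (3.3), $u_k$ becomes $(1-\tau)u_k$ for $k\le T$, and $u_{T+1}$ becomes $(1-\tau)u_{T+1}+\tau$. Hence

$$\varphi(\theta)=(1-\tau)^2h(x)+\tau(1-\tau)\big(\ell(x)-3u_{T+1}(x)\big).$$

So $\varphi''(0)=2(\ell-2h-3u_{T+1})$, and (4.1) applies. □

**Lemma 4.4.** *Let $n=T+1$. For every deterministic method making at most $T-1$ evaluations, there is a quartic form $F$ with $\|F\|\le1$ on which the output satisfies $D_2F\ge1/L$.*

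*Proof.* Denote the evaluation points by $x_1,\dots,x_{T-1}$ and the output by $x_T$. When $x_k$ is presented, choose a unit vector $e_k\perp e_1,\dots,e_{k-1}$ such that $x_k\in\operatorname{span}(e_1,\dots,e_k)$. Let $H_{k+1}$ be the orthogonal complement of this span. If $k<T$, answer with the evaluation of $(h_1+\dots+h_k)/2$.

For $j>k$ we have $P_jx_k=0$, so $\nabla^2h_j(x_k)=0$. All answers therefore agree with $F=h/2$. The output is orthogonal to the line $H_{T+1}$, and Lemma 4.3 finishes the proof. □

### 4.2 Randomized methods

A random point has a nonzero component in every $H_k$, and an exact Hessian of $h$ could then reveal all the subspaces at once. We prevent this by adding a small Gaussian tensor at each level. The resulting tensor is fixed before the run, and all evaluations remain exact.

**Lemma 4.5.** *Let $G$ be a standard Gaussian vector in a Euclidean space, and let $b$ be a fixed vector. A deterministic procedure makes a fixed finite number of measurements $\langle w_i,Y\rangle$, choosing each $w_i$ from the earlier results. Let $\Pi$ project onto the span of the $w_i$. Write $\mathbb P_0$ and $\mathbb P_b$ for the laws of the results when $Y=G$ and $Y=G+b$. For every event $E$ and every $s\ge0$,*

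$$|\mathbb P_b(E)-\mathbb P_0(E)|\le\mathbb P_0(\|\Pi b\|>s)+s/2 .$$

*Proof.* By Gram–Schmidt orthogonalization, we may assume that each $w_i$ is zero or a unit vector orthogonal to its predecessors. Given the past, a nonzero measurement then has law $N(0,1)$ under $\mathbb P_0$ and $N(\langle w_i,b\rangle,1)$ under $\mathbb P_b$.

Stop the procedure just before a measurement that would make $\sum_i\langle w_i,b\rangle^2$ exceed $s^2$. By the chain rule, the two laws of the stopped record have relative entropy at most $s^2/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $s/2$.

The event that no stop occurs is $E'=\{\|\Pi b\|\le s\}$, and $E\cap E'$ is determined by the stopped record. Hence

$$\mathbb P_0(E)\le\mathbb P_b(E\cap E')+s/2+\mathbb P_0(\|\Pi b\|>s).$$

Applying this also to the complement of $E$ proves the lemma. □

A *round* consists of evaluations at points chosen together, using only the seed and the answers of earlier rounds.

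**Lemma 4.6.** *Let $q\ge1$ be an integer and $0<\eta<1$. Put*

$$\beta=\frac\eta{4T},\qquad\nu=\frac1{320TL},\qquad M=\Big\lceil\frac{6qT}{\beta^2\nu}\Big\rceil .$$

*There is a dimension $n\le(2M)^{6^T}$ with the following property. For every randomized method making at most $T-1$ rounds of at most $q$ evaluations, there is a quartic form $F$ on $\mathbb R^n$ with $\|F\|\le1$ on which the output satisfies $D_2F\le1/(2L)$ with probability at most $\eta$.*

*Proof.* **The distribution.** Put $n_{T+1}=2$, $n_k=M^2n_{k+1}^6$ and $n=n_1$. The identity $M^{2/5}n_k=(M^{2/5}n_{k+1})^6$ gives the stated bound on $n$. Starting from $H_1=\mathbb R^n$, choose $H_{k+1}$ uniformly among the $n_{k+1}$-dimensional subspaces of $H_k$.

Given these subspaces, let $\mathcal G_1,\dots,\mathcal G_T$ be independent. Here $\mathcal G_k$ is a standard Gaussian vector in the space $\mathrm{Sym}^4(H_k)$ of symmetric tensors on $H_k$, with the Frobenius inner product. Define

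$$\mathcal B_k=h_k+\nu n_k^{-1/2}\mathcal G_k\in\mathrm{Sym}^4(H_k),\qquad\mathcal A_k=\mathcal B_1+\dots+\mathcal B_k,\qquad\mathcal A_0=0 .$$

The tensor $h_k$ is the symmetrization of $a_k(P_k-P_{k+1})\otimes P_{k+1}$, and $\dim\mathrm{Sym}^4(H_k)\le n_k^4$. Therefore

$$\mathbb E\|\mathcal B_k\|_F\le3n_k+n_k^{3/2}\le4n_k^2. \tag{4.2}$$

Fix the seed of the method. Write $\Pr_j$ for probabilities when it is run on $\mathcal A_j/2$. In any run, let $V_k$ be the span of the vectors $P_kx$, where $x$ ranges over the points of the first $k$ rounds. The output counts as round $T$. Then $\dim V_k\le qT$. With $\Pi_k$ the projector onto $V_k$, define the event

$$E_k=\{\|P_{k+1}\Pi_k\|^2>\varepsilon_k\},\qquad\varepsilon_k=\frac{qTn_{k+1}}{\beta n_k},$$

where the norm is the operator norm. This event is determined by the subspaces and the answers of the first $k-1$ rounds.

**A level that is absent cannot be found.** Condition on $H_1,\dots,H_k$ and $\mathcal G_1,\dots,\mathcal G_{k-1}$. This fixes the run on $\mathcal A_{k-1}/2$, while $H_{k+1}$ remains uniform in $H_k$. The conditional mean of $\|P_{k+1}\Pi_k\|_F^2$ is $(\dim V_k)n_{k+1}/n_k$. Markov's inequality gives

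$$\Pr\nolimits_{k-1}(E_k)\le\beta\qquad(1\le k\le T). \tag{4.3}$$

**Adding a level has little effect on earlier rounds.** Let $1\le k<T$. Condition on all the subspaces and on all $\mathcal G_j$ with $j\ne k$. After known terms are subtracted, the first $k$ rounds on $\mathcal A_k/2$ are adaptive linear measurements of $\mathcal G_k$. On $\mathcal A_{k+1}/2$, the same procedure measures $\mathcal G_k+b$, where

$$b=\frac{\sqrt{n_k}}\nu\,\mathcal B_{k+1}\in\mathrm{Sym}^4(H_{k+1}).$$

Take an orthonormal basis of $H_k$ that begins with a basis of $V_k$. An evaluation contracts two arguments with a vector of $V_k$. So the measurements involve only entries with at least two indices in the basis of $V_k$. There are six pairs of index positions, and $b$ is supported on $H_{k+1}$. The projector $\Pi$ of Lemma 4.5 therefore satisfies

$$\|\Pi b\|_F^2\le6\,\|b(\Pi_k\cdot,\Pi_k\cdot,\cdot,\cdot)\|_F^2\le6\,\|P_{k+1}\Pi_k\|^4\|b\|_F^2 .$$

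Thus $\|\Pi b\|_F\le s:=3\varepsilon_k\|b\|_F$ outside $E_k$. By (4.2),

$$\mathbb E\,\frac s2\le\frac{6qTn_{k+1}^3}{\beta\nu\sqrt{n_k}}=\frac{6qT}{\beta\nu M}\le\beta .$$

Apply Lemma 4.5 to $E_{k+1}$ and remove the conditioning. Together with (4.3), this gives

$$\Pr\nolimits_{k+1}(E_{k+1})\le\Pr\nolimits_k(E_{k+1})+\Pr\nolimits_k(E_k)+\beta\le\Pr\nolimits_k(E_k)+2\beta .$$

The points of the first round do not depend on the tensor, so $\Pr_1(E_1)=\Pr_0(E_1)\le\beta$. Hence $\Pr_T(E_T)\le2T\beta=\eta/2$. This bound also holds after averaging over the seed. Outside $E_T$, the output $x$ satisfies

$$u_{T+1}(x)=\|P_{T+1}\Pi_TP_Tx\|^2\le\varepsilon_T=\frac{qT}{32\beta M^2}\le\nu. \tag{4.4}$$

**The perturbation is small.** For unit vectors $y,z\in H_k$,

$$\mathbb E(\mathcal G_ky^4-\mathcal G_kz^4)^2=2-2(y^Tz)^4\le4\|y-z\|^2 .$$

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Compare with $2\xi^Ty$, where $\xi$ is standard Gaussian in $H_k$. This gives $\mathbb E\max_y(\pm\mathcal G_ky^4)\le2\sqrt{n_k}$.

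The norm of a form is at most its oscillation on the sphere plus its absolute value at one point. So $\mathbb E\|\mathcal G_k\|\le4\sqrt{n_k}+1\le5\sqrt{n_k}$, and $\mathbb E\|\mathcal A_T-h\|\le5\nu T=1/(64L)$. The event

$$\Omega=\{\|\mathcal A_T-h\|\le1/(32L)\}$$

therefore has probability at least $1/2$.

On $\Omega$, the form $F=\mathcal A_T/2$ has norm at most one. Lemma 4.3 applies to the output because $\dim H_{T+1}=2$. By (3.4) and (4.4), on $\Omega\setminus E_T$ we have

$$2D_2F(x)\ge\frac2L-6\nu-\frac{16}{32L}>\frac1L .$$

Conditionally on $\Omega$, the method thus achieves $D_2F\le1/(2L)$ with probability at most $\eta$. Since the tensor is independent of the seed, some fixed tensor from $\Omega$ has the required property. □

### 4.3 All orders $m\ge4$

**Lemma 4.7.** *For each $m\ge4$ there are constants $C_m,\delta_m>0$ with the following property. To every quartic form $F$ on $\mathbb R^n$ with $\|F\|\le1$ one can assign a form $F_m$ of degree $m$ with $\|F_m\|\le1$, in $n$ variables if $m$ is even and $2n+1$ variables if $m$ is odd, such that:*

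*(i) an evaluation of $F_m$ can be computed from at most two simultaneous evaluations of $F$;*

*(ii) a map independent of $F$ sends every $\delta$-solution of $F_m$, for $\delta\le\delta_m$, to a unit vector with $D_2F\le C_m\delta$.*

*For even $m$, part (ii) uses only the condition $\kappa\le\delta$.*

*Proof.* For even $m$, take $F_m=\|x\|^{m-4}F$ and the identity map.

For odd $m$, first consider $Q_0(t,\alpha,\alpha')=t(\alpha^2-\alpha'^2)$ on the unit sphere of $\mathbb R^3$. A rotation turns it into twice the product of the three coordinates. That product has six critical points on the axes, all with indefinite Hessian on the sphere. Its other critical points are the eight points $(\pm1,\pm1,\pm1)/\sqrt3$, four nondegenerate maxima and four nondegenerate minima. Hence $D_1Q_0=0$ and $D_2Q_0\le0$ hold only at

$$\big(1/\sqrt3,\ \pm\sqrt{2/3},\ 0\big)\qquad\text{and}\qquad\big(-1/\sqrt3,\ 0,\ \pm\sqrt{2/3}\big).$$

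By compactness, there is an absolute constant $\omega\in(0,1]$ such that $D_1Q_0\le\omega$ and $D_2Q_0\le\omega$ together imply

$$t>\tfrac12,\ |\alpha|>\tfrac12\qquad\text{or}\qquad t<-\tfrac12,\ |\alpha'|>\tfrac12. \tag{4.5}$$

Put $\gamma=\omega/50$. For $X=(t,y,z)\in\mathbb R^{1+n+n}$, define

$$Q(X)=t(\|y\|^2-\|z\|^2)\|X\|^2+\gamma t\big(F(y)-F(z)\big),\qquad F_m=\|X\|^{m-5}Q .$$

On the sphere, $|Q|\le2|t|(1-t^2)\le1$. Evaluations of $F$ at $y$ and $z$ give (i).

Let $X$ be a $\delta$-solution with $m\delta\le\omega/2$. Then $D_jQ(X)\le m\delta$ for $j=1,2$. By (3.4), the first summand of $Q$ has $D_j\le\omega/2+25\gamma=\omega$ at $X$. Restrict this summand to the three-dimensional space spanned by the $t$-axis and the directions of $y$ and $z$, choosing any direction for a zero vector. On its unit sphere we obtain $Q_0$. So (4.5) holds with $\alpha=\|y\|$ and $\alpha'=\|z\|$.

Send $X$ to $r(y)$ if $t>0$ and to $r(z)$ otherwise, using a fixed unit vector where this is undefined. Since $Q$ is invariant under $(t,y,z)\mapsto(-t,z,y)$, it suffices to treat the first case of (4.5). For a unit vector $v\perp y$, consider the curve

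$$X(\theta)=\big(t,\ \alpha(r(y)\cos\theta+v\sin\theta),\ z\big).$$

It lies on the sphere, and its velocity and acceleration have norm $\alpha\le1$. Along it, $Q$ equals a constant plus $\gamma t\alpha^4\varphi(\theta)$, where $\varphi$ is given by (3.3) for $F$ at $r(y)$. By (3.2), $\gamma t\alpha^4\varphi''(0)\le2m\delta$. Hence $D_2F(r(y))\le64m\delta/\gamma$. □

**Theorem 4.8.** *Let $m\ge4$. There is $c_m>0$ such that the following hold for all $\delta>0$ below a threshold depending only on $m$.*

*(i) There is a dimension $n=O(\delta^{-2})$ in which every deterministic method making at most $c_m\delta^{-2}$ evaluations fails to return a $\delta$-solution for some tensor with $\|\mathcal A\|\le1$.*

*(ii) For every $q\ge1$ and $0<\eta<1$, there is a dimension $n$ with the following property. Every randomized method making at most $c_m\delta^{-2}$ rounds of at most $q$ evaluations returns a $\delta$-solution with probability at most $\eta$ for some tensor with $\|\mathcal A\|\le1$. For fixed $q$ and $\eta$, one can take $\log\log n=O(\delta^{-2})$.*

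*For even $m$, both statements remain true if only $\kappa\le\delta$ is required of the output.*

*Proof.* Put $L=\lfloor1/(2C_m\delta)\rfloor$. Choose $c_m$ so that $2c_m\delta^{-2}\le L^2-1$ for all small $\delta$. By Lemma 4.7, running the given method on $F_m$ yields a method for the quartic $F$. It makes at most $T-1$ evaluations in case (i), and at most $T-1$ rounds of at most $2q$ evaluations in case (ii). Whenever the given method succeeds, the new output satisfies $D_2F\le C_m\delta\le1/(2L)$. Now apply Lemma 4.4, or Lemma 4.6 with $2q$ in place of $q$. □

### 4.4 Order three

For cubic forms we write $h$ as a sum of squares and give each square an auxiliary variable.

**Theorem 4.9.** *Let $m=3$. There is $c>0$ such that, for all sufficiently small $\delta>0$ and some $n=O(\delta^{-4})$, every deterministic method making at most $c\delta^{-2}$ evaluations fails to return a $\delta$-solution for some tensor of dimension $n$ with $\|\mathcal A\|\le1$.*

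*Proof.* **The construction.** Write $X=(x,y,t)\in\mathbb R^{T+2}\times\mathbb R^{T(T+3)}\times\mathbb R$. Consider a method with $T-1$ evaluation points $X_k=(x_k,y_k,t_k)$ and output $X_T$.

When $X_k$ is presented, choose $e_k$ and $H_{k+1}\subset\mathbb R^{T+2}$ from $x_k$ as in Lemma 4.4. Also choose a linear isometry $U_k:\mathbb R^{T+2}\to\mathbb R^{T(T+3)}$ whose range is orthogonal to $y_1,\dots,y_{k-1}$ and to the ranges of $U_1,\dots,U_{k-1}$. The dimensions allow this for all $k\le T$. Define

$$\Phi(x)=\sum_{k=1}^T\sqrt{a_k}\,(e_k^Tx)\,U_kP_{k+1}x,\qquad C(X)=y^T\Phi(x)+t\big(\|x\|^2+\|X\|^2\big).$$

Then $\|\Phi(x)\|^2=h(x)$ and $\|C\|\le3$. Our tensor is $C/3$.

For $j>k$, the $j$th term of $y^T\Phi(x)$ is trilinear in $e_j^Tx$, $P_{j+1}x$ and $U_j^Ty$. All three vanish at $X_k$, so this term has zero Hessian there. The $k$th answer can therefore be given before the later choices are made.

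**First-order conditions.** Suppose that the output $X=(x,y,t)$ is a $\delta$-solution. Put $\varepsilon=9\delta$, so that $D_1C(X)\le\varepsilon$ and $D_2C(X)\le\varepsilon$. On the sphere, $C$ agrees with

$$\tilde C=y^T\Phi(x)+t(1+\|x\|^2),$$

and we apply (3.1) to $\tilde C$. Put $s=\|x\|^2$. The multiplier $\mu=3y^T\Phi(x)+t(1+3s)$ satisfies $|\mu|\le6$. All constants implied by $O(\varepsilon)$ below are absolute.

The $t$- and $y$-components of $\nabla\tilde C-\mu X$, and the inner product of its $x$-component with $x$, give

$$\mu t=1+s+O(\varepsilon),\qquad\mu y=\Phi(x)+O(\varepsilon),\qquad(\mu-2t)s=2y^T\Phi(x)+O(\varepsilon). \tag{4.6}$$

The last two relations imply

$$\mu(\mu-2t)s=2h(x)+O(\varepsilon). \tag{4.7}$$

**Second-order conditions.** A unit direction $(0,w',0)$ with $w'\perp y$ shows that $\mu\ge-\varepsilon$. The first relation in (4.6) gives $|\mu|\ge1-O(\varepsilon)$. Hence $\mu>0$ for small $\varepsilon$.

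The space $H_{T+1}$ has dimension two and is orthogonal to $x$. It therefore contains a unit vector $v$ for which

$$w:=\Phi'(x)v=\sum_{k=1}^T\sqrt{a_k}(e_k^Tx)U_kv$$

is orthogonal to $y$. We have $\Phi(v)=0$ and $\|w\|^2=\ell(x)$. For every real $\alpha$, the direction $(\alpha v,w,0)$ is tangent at $X$, so

$$2\alpha\ell(x)+2t\alpha^2\le(\mu+\varepsilon)\big(\alpha^2+\ell(x)\big).$$

Taking $\alpha=\mu+\varepsilon>0$ and dividing by $\alpha$ yields

$$\ell(x)\le\mu(\mu-2t)+O(\varepsilon). \tag{4.8}$$

By (4.1), (4.7) and (4.8),

$$s^2/L\le s\,\ell(x)-2h(x)\le O(\varepsilon). \tag{4.9}$$

It remains to bound $s$ from below. Since $\ell\ge0$, (4.8) and (4.6) give $\mu^2\ge2\mu t-O(\varepsilon)\ge2-O(\varepsilon)$. Using $t^2+\|y\|^2=1-s$ and (4.6) again,

$$2(1-s)-O(\varepsilon)\le\mu^2(t^2+\|y\|^2)\le(1+s)^2+\tfrac32s^2+O(\varepsilon).$$

For small $\varepsilon$, this forces $s>1/10$. Then (4.9) gives $1/L\le C_0\delta$ with an absolute constant $C_0$. The choice $L=\lfloor1/(2C_0\delta)\rfloor$ makes this impossible. So $L^2-1$ evaluations do not suffice, and the dimension is $O(T^2)=O(\delta^{-4})$. □

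### 4.5 The curvature condition alone

In odd order, the preceding proofs use the bound on $\|g\|$. A larger example removes it for deterministic methods. The integral $\int_0^1\sqrt\sigma\,d\sigma$ in the proof was suggested by Subag's energy formula for spherical spin glasses [19]; no result of that paper is used.

**Theorem 4.10.** *Let $m\ge3$. There is $c_m>0$ such that, for all sufficiently small $\delta>0$ and a suitable dimension $n$, every deterministic method making at most $c_m\delta^{-2}$ evaluations returns a point with $\kappa>\delta$ for some tensor with $\|\mathcal A\|\le1$. One can take $n=O(\delta^{-2})$ for even $m$ and $n=2^{O(\delta^{-2})}$ for odd $m$.*

*Proof.* The even case is part of Theorem 4.8. For the odd case, let $n=(T+1)2^T$. Take symmetric $n\times n$ matrices $\Gamma_1,\dots,\Gamma_T$ that square to $I$ and anticommute, for example

$$\Gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{(T+1)2^{T-k}} .$$

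The matrix $\Gamma(\xi)=\sum_k\xi_k\Gamma_k$ satisfies $\Gamma(\xi)^2=\|\xi\|^2I$. Call a subspace invariant if every $\Gamma_k$ preserves it. Orthogonal complements of invariant subspaces are invariant. A single vector generates an invariant subspace of dimension at most $2^T$.

**The construction.** Consider a method with evaluation points $x_1,\dots,x_{T-1}$ and output $x_T$. Start with $H_1=\mathbb R^n$. When $x_k$ is presented, let $B_k\subseteq H_k$ be the invariant subspace generated by $P_kx_k$, and put $H_{k+1}=H_k\cap B_k^\perp$. At the end put $B_{T+1}=H_{T+1}$, which is nonzero.

Let $S$ act as multiplication by $\sqrt{a_j}$ on $B_j$. At stage $k$, this operator is already defined on $B_1\oplus\dots\oplus B_k$, which contains $x_k$. In that space choose $e_k\perp e_1,\dots,e_{k-1}$, either zero or of unit length, such that $Sx_k\in\operatorname{span}(e_1,\dots,e_k)$. Define

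$$C(x)=\sum_{k=1}^T(e_k^TSx)\,\big(x^TP_{k+1}\Gamma_kP_{k+1}x\big).$$

The $k$th term is determined at stage $k$. For $j>k$, both $e_j^TSx_k$ and $P_{j+1}x_k$ vanish, so the $j$th term has zero Hessian at $x_k$. The evaluations can therefore be answered consistently with any fixed multiple of $C$.

**The norm.** Let $x$ be a unit vector with components $x^{(j)}\in B_j$, so that $u_j=\|x^{(j)}\|^2$. Put $\xi_k=e_k^TSx$ and $p_j=\sum_{i<j}a_iu_i$. By invariance,

$$C(x)=\sum_j(x^{(j)})^T\Big(\sum_{k<j}\xi_k\Gamma_k\Big)x^{(j)} .$$

Bessel's inequality in $B_1\oplus\dots\oplus B_{j-1}$ gives $\sum_{k<j}\xi_k^2\le p_j$. Consequently

$$|C(x)|\le\sum_ju_j\sqrt{p_j}\le\sqrt3. \tag{4.10}$$

**The curvature at the output.** Now let $x=x_T$. Then $u_{T+1}=0$ and $\|\xi\|^2=\ell\in[1,3]$. On $H_{T+1}$, the eigenvalues of $\Gamma(\xi)$ belong to $\{\pm\sqrt\ell\}$. Both occur, because $\Gamma(\xi')$ interchanges the two eigenspaces for any unit $\xi'\perp\xi$. Choose a unit eigenvector $v\in H_{T+1}$ for $+\sqrt\ell$. Then

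$$C(x\cos\theta+v\sin\theta)=C(x)\cos^3\theta+\sqrt\ell\cos\theta\sin^2\theta,$$

so $D_2C(x)\ge2\sqrt\ell-3C(x)$.

Put $s_j=\sum_{i<j}u_i$. Since the $a_i$ increase, $p_j/\ell\le s_j$. Thus, for $\sigma\in[s_j,s_{j+1}]$,

$$\sqrt\sigma-\sqrt{p_j/\ell}\ge\tfrac12(\sigma-p_j/\ell).$$

Integrate over each such interval and sum over $j\le T$. Using $\sum_ju_jp_j=h$ and (4.1), we obtain

$$\frac23-\sum_ju_j\sqrt{p_j/\ell}\ \ge\ \frac14-\frac h{2\ell}=\frac{\ell-2h}{4\ell}\ \ge\ \frac1{4\ell L}.$$

With (4.10), this gives $D_2C(x)\ge3/(4\sqrt\ell\,L)\ge\sqrt3/(4L)$.

Finally, take the form $\|x\|^{m-3}C(x)/\sqrt3$. It has norm at most one, and each of its evaluations is computable from the evaluation of $C$ at the same point. Answering the method in this way, we obtain an output with $\kappa\ge1/(4mL)$. The choice $L=\lfloor1/(8m\delta)\rfloor$ proves the theorem. □

Table 1 collects the lower bounds. Theorem 3.3 matches each of them up to a factor depending only on $m$.

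**Table 1:** Dimensions in which the $\Omega(\delta^{-2})$ bound is proved ($q$ and $\eta$ fixed)

| Methods | Order | Required of the output | Dimension |
|---|---|---|---|
| deterministic | even $m\ge4$ | $\kappa\le\delta$ | $O(\delta^{-2})$ |
| deterministic | odd $m\ge5$ | (1.2) | $O(\delta^{-2})$ |
| deterministic | $m=3$ | (1.2) | $O(\delta^{-4})$ |
| deterministic | odd $m\ge3$ | $\kappa\le\delta$ | $2^{O(\delta^{-2})}$ |
| randomized, parallel | even $m\ge4$ | $\kappa\le\delta$ | $2^{2^{O(\delta^{-2})}}$ |
| randomized, parallel | odd $m\ge5$ | (1.2) | $2^{2^{O(\delta^{-2})}}$ |

Some growth of the dimension is unavoidable. The map $x\mapsto\mathcal Ax^{m-2}$ is a homogeneous polynomial of degree $m-2$, so $\binom{n+m-3}{m-2}$ evaluations determine the whole tensor.

## 5 Conclusions

For tensors of fixed order $m\ge3$, spectral norm at most one and unrestricted dimension, meeting the second-order guarantee of [6] within tolerance $\delta$ costs a deterministic method $\Theta(\delta^{-2})$ Hessian evaluations in the worst case. Two extra trial points are enough for the feasible trust-region method to attain this order. For $m\ge4$, randomization and a dimension-independent number of parallel evaluations cannot improve the exponent.

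Two questions remain open. We have no matching lower bound for randomized methods when $m=3$. An evaluation then contracts only one argument, and the Gaussian comparison in Lemma 4.6 no longer yields a small error. We also do not know whether the randomized bound for $m\ge4$ holds in dimension polynomial in $1/\delta$.
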